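# A Short Proof of the Semilocal Convergence of Newton's Method on Restricted Domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the semi-local convergence theorem of Argyros, Magreñán, Orcos and Sarría for Newton's method in Banach spaces, under a center-Lipschitz condition, a Lipschitz condition on a restricted domain and two conditions on the first step. Their recurrent functions are replaced by one observation: the majorizing sequence has an explicit decreasing sequence of upper bounds. The three cases of their convergence criterion become one formula. It agrees with the published criterion in two cases and corrects a sign in the third, where the printed condition does not guarantee a solution. No strength is lost, because the corrected criterion holds exactly when the majorizing sequence is well defined and increasing.

**Keywords:** Banach space; Newton's method; semi-local convergence; majorizing sequence; center-Lipschitz condition

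## 1. Introduction

Let $E_1,E_2$ be Banach spaces, let $D\subseteq E_1$ be open and convex, and let $G:D\to E_2$ be Fréchet differentiable. We seek a solution $z^*$ of

$$G(x)=0. \tag{1}$$

A formula for $z^*$ is seldom available, and the usual substitute is Newton's iteration

$$z_{n+1}=z_n-G'(z_n)^{-1}G(z_n),\qquad n=0,1,2,\dots. \tag{2}$$

A local convergence theorem for (2) assumes that a solution exists. A semi-local theorem produces one from data near $z_0$. The model is Kantorovich's theorem [2], whose criterion is

$$h_K=2T\eta\le1. \tag{3}$$

Here $\eta$ bounds the first step and $T$ is a Lipschitz constant for $G'(z_0)^{-1}G'$ on $D$. The criterion can fail on very simple problems. For $G(x)=x^3-0.4$, $z_0=1$ and $D=(0.4,1.6)$, a member of the test family in [1], it gives $h_K=1.28$.

Argyros [3] and Argyros and Hilout [4,5] weakened (3) by using a center-Lipschitz constant $L_0$ together with $T$; see also [6,7]. Argyros, Magreñán, Orcos and Sarría [1, Theorem 1] then replaced $T$ by a Lipschitz constant $L$ on a smaller set. The only proof of their theorem known to us is their own. Its main work is to bound a scalar majorizing sequence. This is done with geometric sums, a family of recurrent polynomials, a relation between consecutive polynomials and a limit function.

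We replace all of that by the three implications (10) below. We also dispense with the induction on nested balls in [1], check that the iterates lie in the restricted domain, and include the uniqueness argument, which [1] quotes from [3]. The only outside tools are the Neumann series and the mean value inequality. One branch of the criterion printed in [1] needs a correction, explained in Remark 1(b) and Example 2.

The theorem, the majorizing sequence and the ratio $\delta$ are taken from [1], which builds on [4,5]. The passage from a scalar sequence to the iterates is the classical majorant argument, as in Ortega [8]. Propagating one inequality from step to step goes back to Kantorovich, and bounding the remaining path by a function of the current step is the idea of nondiscrete induction [9]. Simplified proofs of Kantorovich's theorem appear in [10,11], and we normalize $G$ as in [10]. Our contribution is the proof of Lemma 1, its converse and the corrected criterion.

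Section 2 contains the proof and the comparison with earlier criteria. Sections 3 and 4 contain examples and an application.

## 2. Semi-Local Convergence Analysis

We begin with the majorizing sequence. Given positive numbers $H,K,L,L_0,\eta$, put

$$\delta=\frac{2L}{L+\sqrt{L^2+8L_0L}},\qquad L_*=\frac12\left(L_0+H+\sqrt{(L_0-H)^2+\frac{LK}{\delta^2}}\right). \tag{4}$$

Thus $0<\delta<1$ and

$$2L_0\delta^2=L(1-\delta). \tag{5}$$

Define $t_0=0$ and $t_{n+1}=t_n+s_n$, where

$$s_0=\eta,\qquad s_1=\frac{K\eta^2}{2(1-H\eta)},\qquad s_{n+1}=\frac{Ls_n^2}{2(1-L_0t_{n+1})}\quad(n\ge1). \tag{6}$$

This is the sequence $\{t_n\}$ of [1].

**Lemma 1.** *Suppose that*

$$h=L_*\eta\le1. \tag{7}$$

*Then every denominator in (6) is positive, and $\{t_n\}$ increases strictly to a limit $t^*\le 1/L_0$.*

**Proof.** For $n\ge1$ set

$$u_n=t_n+\frac{s_n}{1-\delta}=t_{n+1}+\frac{\delta s_n}{1-\delta}.$$

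This is the limit that the sequence would have if its steps shrank by the exact factor $\delta$ from $s_n$ on. By (5),

$$L_0u_n=L_0t_n+\frac{Ls_n}{2\delta^2}=L_0t_{n+1}+\frac{Ls_n}{2\delta}. \tag{8}$$

The number $L_*$ is the larger root of

$$(x-L_0)(x-H)=\frac{LK}{4\delta^2}, \tag{9}$$

and $H$ lies strictly between the two roots. So (7) holds if and only if $H\eta<1$ and $(1-L_0\eta)(1-H\eta)\ge LK\eta^2/(4\delta^2)$. By the first equality in (8), this says exactly that $s_1>0$ and $L_0u_1\le1$.

If $n\ge1$ and $s_n>0$, then the second equality in (8), the recurrence (6) and the definition of $u_n$ give, in that order,

$$L_0u_n\le1\ \Longrightarrow\ Ls_n\le2\delta(1-L_0t_{n+1})\ \Longrightarrow\ 0<s_{n+1}\le\delta s_n\ \Longrightarrow\ u_{n+1}\le u_n. \tag{10}$$

By induction, all denominators and all $s_n$ are positive, and $t_n<u_n\le u_1\le1/L_0$ for $n\ge1$. $\square$

Write $S(z,\varrho)$ and $\bar S(z,\varrho)$ for open and closed balls. The hypotheses (A) of [1] are the following, with $\eta,L_0,L,H,K>0$.

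**(A₁)** For some $z_0\in D$, the operator $G'(z_0)$ has a bounded inverse, and $z_1=z_0-G'(z_0)^{-1}G(z_0)$ satisfies $\|z_1-z_0\|\le\eta$.

To state the others, let $F=G'(z_0)^{-1}G$. Then $F'(z_0)=I$, and $F$ has the same zeros and Newton iterates as $G$.

**(A₂)** $\|F'(x)-I\|\le L_0\|x-z_0\|$ for $x\in D$.

**(A₃)** $L_0\eta<1$, and $\|F'(x)-F'(y)\|\le L\|x-y\|$ for $x,y$ in the convex set
$$D_0=D\cap S\big(z_1,\ 1/L_0-\|z_1-z_0\|\big).$$

**(A₄)** $\|F'(z_1)-I\|\le H\|z_1-z_0\|$.

**(A₅)** $\|F'(z_0+\theta(z_1-z_0))-I\|\le K\theta\|z_1-z_0\|$ for $\theta\in[0,1]$.

No ordering of the four constants is assumed.

We use the mean value inequality [12, (8.5.1)]: if $\varphi:[0,1]\to E_1$ and $g:[0,1]\to\mathbb R$ are differentiable and $\|\varphi'\|\le g'$, then $\|\varphi(1)-\varphi(0)\|\le g(1)-g(0)$. For $x,y\in D$ and a bounded linear operator $B$ on $E_1$, apply it to $\varphi(\theta)=F(x+\theta(y-x))-\theta B(y-x)$. It shows that if $\|F'(x+\theta(y-x))-B\|\le(1-\theta)\alpha+\theta\beta$ for all $\theta\in[0,1]$, then

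$$\|F(y)-F(x)-B(y-x)\|\le\frac{\alpha+\beta}{2}\,\|y-x\|. \tag{11}$$

**Theorem 1.** *Assume (A), (7) and $\bar S(z_0,t^*)\subseteq D$. Then the Newton iterates (2) are well defined, lie in $\bar S(z_0,t^*)$ and converge to a solution $z^*\in\bar S(z_0,t^*)$ of (1). For all $n\ge0$,*

$$\|z_{n+1}-z_n\|\le t_{n+1}-t_n,\qquad \|z_n-z^*\|\le t^*-t_n. \tag{12}$$

*If $R\ge t^*$, $\bar S(z_0,R)\subseteq D$ and $L_0(t^*+R)<2$, then $z^*$ is the only solution of (1) in $\bar S(z_0,R)$.*

**Proof.** Suppose that $z_0,\dots,z_n$ are defined and that $\|z_{k+1}-z_k\|\le s_k$ for $k<n$. For $n=1$ this is (A₁). The triangle inequality gives

$$\|z_k-z_j\|\le t_k-t_j\qquad(0\le j\le k\le n). \tag{13}$$

Taking $j=0$ puts these points in $\bar S(z_0,t^*)\subseteq D$. Taking $j=1$ puts $z_1,\dots,z_n$ in $D_0$, since $t_k-t_1<1/L_0-\eta\le 1/L_0-\|z_1-z_0\|$.

Let $(M,N)=(H,K)$ if $n=1$, and $(M,N)=(L_0,L)$ if $n\ge2$. By (A₄) or (A₂), respectively, $\|F'(z_n)-I\|\le Mt_n$, and $Mt_n<1$ by Lemma 1. The Neumann series shows that $F'(z_n)$ is invertible, with $\|F'(z_n)^{-1}\|\le1/(1-Mt_n)$. By (A₅) or (A₃), respectively, (11) applies on the segment from $z_{n-1}$ to $z_n$ with $B=F'(z_{n-1})$, $\alpha=0$ and $\beta=Ns_{n-1}$. Therefore

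$$\|F(z_n)\|=\|F(z_n)-F(z_{n-1})-F'(z_{n-1})(z_n-z_{n-1})\|\le\tfrac12Ns_{n-1}^2. \tag{14}$$

So $z_{n+1}$ is defined, and

$$\|z_{n+1}-z_n\|\le\frac{Ns_{n-1}^2}{2(1-Mt_n)}=s_n.$$

This completes the induction.

By (13), $\{z_n\}$ is a Cauchy sequence, with a limit $z^*\in\bar S(z_0,t^*)$. Letting $k\to\infty$ in (13) gives the second estimate in (12). Letting $n\to\infty$ in (14) gives $F(z^*)=0$.

Finally, let $y\in\bar S(z_0,R)$ be a zero of $F$. By (A₂), (11) applies on the segment from $z^*$ to $y$ with $B=I$, $\alpha=L_0t^*$ and $\beta=L_0R$. It gives $\|y-z^*\|\le\frac12L_0(t^*+R)\|y-z^*\|$, so $y=z^*$. $\square$

Two earlier criteria are special cases of (7):

- Kantorovich [2]: if $H=K=L_0=L=T$, then $\delta=1/2$ and $h=2T\eta$.
- Argyros and Hilout [4]: if $H=K=L_0$ and $L=T$, then $h=\frac14\big(4L_0+\sqrt{L_0T+8L_0^2}+\sqrt{L_0T}\big)\eta$.

The following remark is not used in the proof. It shows that Theorem 1 has the full strength of [1, Theorem 1].

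**Remark 1.**

**(a)** *Condition (7) is also necessary for $\{t_n\}$ to be well defined and increasing.* For such a sequence, no $s_n$ vanishes, by (6), so all $s_n$ and all denominators are positive. Hence $t_n\to t^*\le1/L_0$, $s_n\to0$ and $u_n\to t^*$. Moreover, each implication in (10) is now an equivalence. If $L_0u_1>1$, induction gives $u_{n+1}>u_n\ge u_1>1/L_0$ for all $n\ge1$, which contradicts $u_n\to t^*$. Thus $s_1>0$ and $L_0u_1\le1$, which is (7).

**(b)** The criterion of [1] is $L_4\eta\le1$, where, with $b=LK+2\delta L_0(K-2H)$ and $\Delta=\delta^2(L_0+H)^2+\delta b$,

$$L_4^{-1}=\begin{cases}1/(L_0+H),& b=0,\\[2pt] 2\big(\sqrt\Delta-\delta(L_0+H)\big)/b,& b>0,\\[2pt] -2\big(\sqrt\Delta+\delta(L_0+H)\big)/b,& b<0.\end{cases}$$

By (5), $b=LK/\delta-4\delta L_0H$. So the roots of (9) are $x_\pm=\big(\delta(L_0+H)\pm\sqrt\Delta\big)/(2\delta)$, and $x_+x_-=-b/(4\delta)$.

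For $b\ge0$ it follows that $L_4=x_+=L_*$, and Theorem 1 is exactly the theorem of [1].

For $b<0$ the printed formula selects the wrong root, $L_4=x_-\in(0,L_0)$. The printed condition then follows from $L_0\eta<1$ alone, and Example 2 shows that it is insufficient. However, the theorem of [1] is stated in terms of the limit $t^*$ of the increasing sequence $\{t_n\}$. By (a), whenever that sequence is well defined and increasing, (7) holds and Theorem 1 applies.

**(c)** The explicit bounds of [1, Lemma 1] also follow. Put $\delta_0=s_2/s_1$. Since $\{u_n\}$ is nonincreasing, $t^*\le u_n$ for all $n\ge1$. In particular,

$$t_2\le t^*\le u_2=\eta+\Big(1+\frac{\delta_0}{1-\delta}\Big)s_1,$$

and $u_2$ is the number called $t^{**}$ there. For $n\ge2$, (10) gives

$$s_n\le\delta_0\delta^{n-2}s_1,\qquad t^*-t_n\le\frac{s_n}{1-\delta}\le\frac{\delta_0\delta^{n-2}s_1}{1-\delta}.$$

## 3. Numerical Examples

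**Example 1.** For the cubic of Section 1 we have $F'(x)=x^2$ and $z_1=0.8$. We may take $\eta=0.2$, $L_0=2.6$, $H=1.8$ and $K=2$. Since $D_0\subset(0,1)$, we may also take $L=2$. Then $\delta\approx0.457$ and $h\approx0.885<1$. As $t^*\le1/L_0<0.6$, the ball $\bar S(z_0,t^*)$ lies in $D$, and Theorem 1 applies. Table 1 shows the two sequences of Lemma 1 closing in on $t^*$.

**Table 1.** Lower and upper bounds for $t^*$, rounded to four decimals.

| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $t_n$ | 0.2000 | 0.2625 | 0.2748 | 0.2753 |
| $u_n$ | 0.3151 | 0.2852 | 0.2758 | 0.2753 |

**Example 2.** Let $D=E_1=E_2=\mathbb R$, $z_0=0$ and $G(x)=\frac12x^2-x+\frac35$. Then $F'(x)=1-x$, and (A) holds with

$$\eta=\tfrac35,\qquad L=1,\qquad H=K=L_0=\tfrac32.$$

Here $\delta=2/(1+\sqrt{13})>1/3$, so $b=\frac32-\frac92\delta<0$. By Remark 1(b), the printed criterion holds, since $L_4\eta<L_0\eta=0.9$. Every ball lies in $D$. Nevertheless, $G(x)=\frac12(x-1)^2+\frac1{10}$ has no zero. Condition (7) excludes this example, as $h\approx1.75$.

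## 4. Application: The Maximum in Planck's Law

As in [1], locating the peak of the black-body energy density leads to the positive zero of $G(x)=e^{-x}-1+x/5$. Take $z_0=5$ and $D=(4,6)$. Then

$$\frac{|G(5)|}{G'(5)}<0.035,\qquad \sup_{x\in D}\frac{|G''(x)|}{G'(5)}=\frac{e^{-4}}{0.2-e^{-5}}<0.095.$$

So (A) holds with $\eta=0.035$ and $H=K=L_0=L=0.095$. These values give $h<0.007$ and $t^*\le u_1<0.0352$. By Theorem 1, Newton's method converges to a zero within $0.0352$ of $5$. Letting $R\to1$ shows that it is the only zero in $D$.
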